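\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Risk{\mathcal{R}}
\def\T{\mathcal{T}}
\def\Gen{\mathcal{L}}
\def\eps{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[SGD without penalization]{SGD without penalization: global existence for ResNets and explosion in the deep limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when continuous-time stochastic gradient descent for a ResNet with shared weights, or for its Neural ODE limit, is guaranteed to exist without a penalization. At every finite depth it exists for all time, for the usual activations and every constant invertible noise matrix, and the weights grow at most like $t^{1/2+\eps}$. Any weight decay makes it exponentially ergodic. In the deep limit global existence persists for isotropic noise, and for no other noise: for each anisotropic covariance there is a linear Neural ODE whose training explodes almost surely, however strong the weight decay. The results at finite depth rest on an energy inequality for o-minimal gradient flows driven by H\"older paths.
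\end{abstract}

\maketitle

\section{Introduction}

\subsection*{ResNets with shared weights}
Let $f_\theta:\R^d\to\R^d$ be a neural network with weights $\theta\in\R^m$. Using it in each of $N$ residual layers gives
\begin{equation}\label{resnet}
x^{(N)}_{i+1}=x^{(N)}_i+\frac1Nf_\theta(x^{(N)}_i),\qquad x^{(N)}_0=x,
\end{equation}
which is the Euler scheme on $[0,1]$ for the Neural ODE \cite{CRBD}
\begin{equation}\label{node}
\dot x(t)=f_\theta(x(t)),\qquad x(0)=x.
\end{equation}
Let $\mu$ be the empirical measure of finitely many pairs $(x,y)\in\R^d\times\R^d$ and let $\gamma\ge0$. The two models have the risks
\[
\Risk^{(N)}(\theta)=\E_\mu|y-x^{(N)}_N|^2+\gamma|\theta|^2,\qquad
\Risk(\theta)=\E_\mu|y-x(1)|^2+\gamma|\theta|^2 .
\]

\subsection*{Continuous SGD and the penalization}
Following \cite{LTE}, Avelin and Nystr\"om \cite{AN} model stochastic gradient descent (SGD) by
\begin{align}
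d\theta^{(N)}_t&=-\nabla\Risk^{(N)}(\theta^{(N)}_t)\,dt+\Sigma\,dW_t,\label{sgdN}\\
d\theta_t&=-\nabla\Risk(\theta_t)\,dt+\Sigma\,dW_t,\label{sgd}
\end{align}
where $\Sigma$ is a constant invertible matrix, and they prove that $\theta^{(N)}\to\theta$. To do so they either truncate the weights, or replace $\gamma|\theta|^2$ by a penalization that outgrows the gradient of the loss. In their concluding remarks they point out that they need this even to know that the processes exist, already for networks with finitely many layers. We ask whether the need is real. Can SGD on a non-negative risk reach infinity in finite time?

Without noise it cannot, by the energy identity. With noise the obvious Lyapunov functions fail, even for polynomials. Take $V=(\theta_2^2-\theta_1^3)^2$. On the curve $4\theta_2^2=5\theta_1^3$ the quantity $-\theta\cdot\nabla V$ is of order $|\theta|^4$. On $\{V=0\}$ the It\^o correction to $V$ is of order $|\theta|^{8/3}$. Weight decay removes neither difficulty.

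The answer turns out to separate \eqref{sgdN} from \eqref{sgd}. The first equation never explodes. The second can explode precisely when $\Sigma\Sigma^\top$ is not a multiple of the identity.

\subsection*{Novelty and significance}
For isotropic noise the dynamics is reversible, and non-explosion follows from classical volume growth tests \cite{Gr}. Convergence to equilibrium is then studied through the Gibbs measure, under dissipativity \cite{RRT} or through Poincar\'e inequalities for particular networks \cite{KJM,TJB}. The noise of SGD is far from isotropic \cite{CS}, and in that case there is in general no explicit invariant measure. Pathwise criteria for global existence, see \cite{SS,CES} and the references there, impose one-sided bounds on the drift that already fail in the example above. Later work on deep limits of training, such as \cite{MWSB,CCM}, treats training without additive noise. To our knowledge, global existence for anisotropic noise was not known even for a general non-negative polynomial potential.

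Our main tool is an energy inequality for potentials definable in an o-minimal structure. The use of these structures for gradient dynamics goes back to Kurdyka \cite{Ku}; see \cite{DDKL} for SGD. The closest results we know are those of Lai and Song \cite{LS}, who use Lipschitz stratifications \cite{Mo,NV} to bound the diameter of a subgradient sequence, and of Chzhen and Schechtman \cite{ChS}. They concern a fixed function on a bounded set, in a polynomially bounded structure. For us boundedness is the conclusion, so we need an estimate that is uniform under all rescalings of the potential. We also need the exponential function, in whose presence Lipschitz stratifications need not exist \cite{NV}. We keep Mostowski's idea of regular vector fields tangent to strata, but construct H\"older fields from the selection theorem of Fefferman and Shvartsman \cite{FS}.

Scheutzow \cite{Sch} showed that additive noise can make a stable ODE explode. In our example the drift is the gradient of a bounded function. The mechanism is the two-temperature ratchet known in physics \cite{MaS}, and we analyze it with perturbed test functions \cite{PSV}.

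\subsection*{Overview of the paper}
Section \ref{sec:main} states the results. Section \ref{sec:geom} constructs the H\"older vector fields. Section \ref{sec:paths} estimates integrals along driven gradient flows and replaces Brownian motion by a more regular path. Section \ref{sec:ratchet} constructs the exploding Neural ODE. The theorems are proved in Section \ref{sec:proofs}, and Section \ref{sec:conclusion} lists what remains open.

\section{Statement of main results}\label{sec:main}

Fix an o-minimal structure on the real field, see \cite{vdD}. A set or function is \emph{definable} if it belongs to this structure, and a family $(V_a)$ is definable if $(a,x)\mapsto V_a(x)$ is. The reader may take the structure generated by the polynomials and the exponential function, which is o-minimal by \cite{Wi}.

\begin{definition}
An activation $\sigma$ is \emph{smooth} if it is definable and $C^2$, with $\sigma'$ and $\sigma''$ bounded. A block $f_\theta$ is \emph{admissible} if
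\[
f_\theta=L_1\circ\sigma\circ L_2\circ\dots\circ\sigma\circ L_j,\qquad L_i(x)=K^{(i)}x+b^{(i)},
\]
where the entries of $K^{(i)}$ and $b^{(i)}$ are affine functions of $\theta$, and $\sigma$ is smooth, ReLU or Leaky ReLU.
\end{definition}

This covers dense and convolutional layers of any number and width. The identity, sigmoid, tanh, softplus and Swish are smooth. At finite depth we use only the following property.

\begin{definition}
A function $V:\R^m\to[0,\infty)$ is a \emph{tame potential} if $V=V_0$ for a definable family $V_\delta\ge0$, $0\le\delta\le1$, which is continuous in $(\theta,\delta)$, is $C^2$ for $\delta>0$, and satisfies there, for some $k\in\mathbb N$,
\begin{equation}\label{growth}
V_\delta+|\partial_\delta V_\delta|+|\nabla V_\delta|+\delta|\nabla^2V_\delta|\le k(1+|\theta|)^k .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:tame}
Non-negative polynomials are tame potentials. If $f_\theta$ is admissible, then $\Risk^{(N)}$ is a tame potential, with $V_\delta\ge\gamma|\theta|^2$.
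\end{lemma}

\begin{proof}
For polynomials and smooth activations take $V_\delta=V$. Leaky ReLU is a linear combination of ReLU and the identity, and we replace ReLU by $\sigma_\delta(s)=(s+\sqrt{s^2+\delta^2})/2$. Here $|\partial_\delta\sigma_\delta|$, $|\sigma_\delta'|$ and $\delta|\sigma_\delta''|$ are at most $1$. Definability and \eqref{growth} follow by induction over the finitely many layers, since each term of a second derivative contains at most one factor $\sigma_\delta''$.
\end{proof}

A tame potential is locally Lipschitz, and we put $\nabla V=0$ on the null set where it is not differentiable. Throughout, $\Sigma$ is invertible and all processes start from a deterministic $\theta_0$. By \cite{Ve} and localization, \eqref{sgdN} has a unique strong solution up to its explosion time. We write $\|\cdot\|_p$ for the norm of $L^p(\P)$.

\begin{theorem}\label{thm:exist}
Let $f_\theta$ be admissible, $N\ge1$ and $\gamma\ge0$. Then the solution of \eqref{sgdN} almost surely exists for all time. For every $p<\infty$ and $\eps>0$ there is a constant $c$ such that, for all $T\ge1$ and $\theta_0\in\R^m$,
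\begin{equation}\label{moment}
\Bigl\|\sup_{t\le T}\Bigl(\Risk^{(N)}(\theta^{(N)}_t)+\frac{|\theta^{(N)}_t-\theta_0|^2}{4T}\Bigr)\Bigr\|_p\le\Risk^{(N)}(\theta_0)+c\,(T+|\theta_0|)^\eps .
\end{equation}
The same holds with any tame potential in place of $\Risk^{(N)}$.
\end{theorem}

So, with no penalization, the risk grows more slowly than every power of $T$, and the weights grow at most like $T^{1/2+\eps}$. A constant risk shows that $1/2$ cannot be lowered.

\begin{theorem}\label{thm:ergodic}
Let $f_\theta$ be admissible, $N\ge1$ and $\gamma>0$. Then \eqref{sgdN} has a unique invariant probability measure $\pi^{(N)}$, and there is a constant $c$ such that, for all $t\ge0$ and $\theta_0\in\R^m$,
\[
\bigl\|\operatorname{Law}(\theta^{(N)}_t)-\pi^{(N)}\bigr\|_{TV}\le c\,\bigl(1+\Risk^{(N)}(\theta_0)\bigr)e^{-t/c}.
\]
\end{theorem}

The constants in these theorems depend on $N$, and the next result shows that in general they must. Let $\zeta$ be the explosion time of \eqref{sgd}, and let \eqref{sgdN} and \eqref{sgd} be driven by the same Brownian motion.

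\begin{theorem}\label{thm:limit}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose that $\Sigma\Sigma^\top$ is a multiple of the identity. For every admissible block with smooth activation, all data and all $\gamma\ge0$, almost surely $\zeta=\infty$ and $\theta^{(N)}\to\theta$ locally uniformly in time.
\item Suppose that $\Sigma\Sigma^\top$ is not a multiple of the identity. There are a block $f_\theta(x)=K^{(1)}K^{(2)}K^{(3)}x$ on $\R^6$, with each $K^{(i)}$ linear in $\theta$, and a single training pair, such that the unpenalized risk of \eqref{node} is bounded and, for every $\gamma\ge0$,
\[
\sup_{\theta_0\in\R^m}\E[\zeta]<\infty,\qquad \lim_{N\to\infty}\,\sup_{t\le\zeta}|\theta^{(N)}_t|=\infty\quad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

Part (i) uses only classical arguments and is included to complete the dichotomy. In part (ii) with $\gamma>0$, every ResNet has exponentially ergodic training, while training of the limit explodes in bounded expected time.

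Theorems \ref{thm:exist} and \ref{thm:ergodic} come from a deterministic inequality. We write $[w]_\alpha$ for the $\alpha$-H\"older seminorm of a function on its domain. We say that a continuous path $X$ is a \emph{gradient flow of $V$ driven by $w$} if
\[
X_t=X_0-\int_0^t\nabla V(X_s)\,ds+w_t-w_0 .
\]

\begin{theorem}\label{thm:energy}
Let $\mathcal V$ be a definable family of $C^1$ functions on $\R^m$ and let $1/2<\alpha<1$. There is $c=c(\mathcal V,\alpha)$ such that, for every $V\in\mathcal V$, every $\alpha$-H\"older path $w$ on an interval $[0,T]$, and every gradient flow $X$ of $V$ driven by $w$,
\begin{equation}\label{energy}
\Psi(s,t):=V(X_t)-V(X_s)+\frac{|X_t-X_s|^2}{2(t-s)}\le c\,[w]_\alpha^2\,(t-s)^{2\alpha-1},\qquad 0\le s<t\le T.
\end{equation}
For polynomials, $c$ depends only on $\alpha$, $m$ and the degree.
\end{theorem}

\begin{remark}
For a general $C^1$ potential the chain rule gives $\Psi(s,t)\le\frac12\int_s^t|\dot w|^2$. Definability thus saves almost half a derivative of $w$, with no assumption on the size of $V$ or its derivatives. The theorem is false for $\alpha<1/2$, as one sees from $V(x)=nx^2$ and $w_t=\sin nt$ with $n\to\infty$.
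\end{remark}

\section{Definable potentials: H\"older vector fields}\label{sec:geom}

In this section $x$ denotes a point of $\R^m$, and $\beta\in(0,1)$ is rational, so that $t\mapsto t^\beta$ is definable. Constants $c$ may change from line to line.

\subsection{Tools}
Anything described by a first-order formula in definable objects is definable. This includes gradients, closures and suprema. We also use the following facts. The first three are in \cite{vdD}, and the last is proved in \cite{MS,LiS}.
\begin{enumerate}[label=\textbf{O\arabic*}]
\item\label{choice} One can choose definably a point from each member of a definable family of non-empty sets.
\item\label{mono} For a definable family of functions $g$ on an interval, one can remove a uniformly bounded number of points so that, on each remaining interval, $g$ is $C^1$, monotone, and either zero or without zeros. Hence, with the convention $0/0=0$,
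\begin{equation}\label{variation}
\int|g'|\le c\sup|g|,\qquad \int\frac{|g'|}{|g|^\beta}\le c\sup|g|^{1-\beta},
\end{equation}
where $c$ depends only on the family and on $\beta$.
\item\label{cells} A definable set is a finite disjoint union of $C^1$ cells, which can be chosen so that a given definable map is $C^1$ on each. A cell is a $C^1$ submanifold, definably diffeomorphic to an open subset of some $\R^j$. Taking closures preserves dimension.
\item\label{haus} A Hausdorff limit of members of a bounded definable family of non-empty compact sets is definable.
\end{enumerate}

\begin{theorem}[{\cite[Theorem 1.1]{FS}}]\label{thm:FS}
Let $F$ assign a non-empty compact convex subset of $\R^m$ to each point of a metric space. Suppose that the restriction of $F$ to every set of at most $2^m$ points has a selection with Lipschitz constant at most $K$. Then $F$ has a selection with Lipschitz constant at most $c(m)K$.
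\end{theorem}

We always apply this with the metric $|x-x'|^\beta$.

\subsection{Tangent vectors that extend}
Let $\mathcal V$ be a definable family of $C^1$ functions with $V(0)=0$, and put
\[
\Omega_V=\{x:|x|\le3,\ |V(x)|\le2\}.
\]
For $x_0\in\Omega_V$, let $\T_V(x_0)$ be the set of vectors $(v_0,v_0\cdot\nabla V(x_0))\in\R^{m+1}$ of length at most $1$ with the following property. For all $x_1,\dots,x_{2^m}\in\Omega_V$ there are $v_1,\dots,v_{2^m}\in\R^m$ such that, for $0\le i,j\le2^m$,
\begin{equation}\label{config}
|v_i-v_j|\le|x_i-x_j|^\beta,\qquad
|v_i\cdot\nabla V(x_i)-v_j\cdot\nabla V(x_j)|\le|V(x_i)-V(x_j)|^\beta .
\end{equation}
These sets are symmetric, contain $0$, and form a definable family.

\begin{lemma}\label{lem:field}
If $(v_0,a_0)\in\T_V(x_0)$, there is $v:\Omega_V\to\R^m$ with $v(x_0)=v_0$, $[v]_\beta\le c(m)$ and
\[
|v(x)\cdot\nabla V(x)-a_0|\le|V(x)-V(x_0)|^\beta,\qquad x\in\Omega_V.
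\]
\end{lemma}

\begin{proof}
By \eqref{config}, Theorem \ref{thm:FS} applies with $K=1$ to
\[
F(x)=\{v:\ |v-v_0|\le|x-x_0|^\beta,\ |v\cdot\nabla V(x)-a_0|\le|V(x)-V(x_0)|^\beta\}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:curve}
Consider a definable family of pairs $(V,x_0)$, where $V\in\mathcal V$ and $x_0:[0,1]\to\Omega_V$ is a possibly discontinuous curve. Put $z_0=(x_0,V(x_0))$. There is a constant $c$, depending only on the family and $\beta$, such that for every $K\ge1$
\[
z_0'(t)\in K\,\T_V(x_0(t))
\]
for all $t$ outside a set of measure at most $c/K$.
\end{lemma}

\begin{proof}
Call $t$ bad if $x_0'(t)$ exists and, for some $x_1,\dots,x_{2^m}\in\Omega_V$, the system \eqref{config} has no solution with $v_0=x_0'(t)/K$. By \ref{choice} choose such points $x_i(t)$, definably in $t$, $K$ and the parameters. At all other $t$ put $x_i(t)=x_0(t)$. Let $z_i=(x_i,V(x_i))$.

Apply \eqref{variation} to the coordinates of $z_0$, and to the coordinates $g$ of all the differences $z_i-z_j$. By Chebyshev's inequality, outside a set of measure $c/K$ all the curves are differentiable, $|z_0'|\le K$, and $\sum_g|g'|/|g|^\beta\le K$. At such a time the vectors $v_i=x_i'(t)/K$ satisfy \eqref{config}, by the chain rule. So this time is not bad, and $z_0'(t)/K\in\T_V(x_0(t))$.
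\end{proof}

The graphs of a sequence in $\mathcal V$ may develop vertical walls and infinitely thin valleys. The next lemma says that vectors tangent to the limit still extend.

\begin{lemma}\label{lem:strata}
Every sequence in $\mathcal V$ has a subsequence $(V_n)$ for which there is a finite partition of $\R^{m+1}$ into $C^1$ submanifolds with the following property. Suppose that $x_n\in\Omega_{V_n}$ and $(x_n,V_n(x_n))\to z$, and let $S$ be the submanifold containing $z$. Then $T_zS$ lies in the linear span of the set of all limit points of sequences $u_n\in\T_{V_n}(x_n)$.
\end{lemma}

\begin{proof}
For unit vectors $\xi\in\R^{m+1}$ let $\lambda_V(x,\xi)=\sup\{\xi\cdot u:u\in\T_V(x)\}\in[0,1]$, and put
\[
G_V=\bigl\{\bigl((x,V(x)),\xi,\lambda_V(x,\xi)\bigr):x\in\Omega_V,\ |\xi|=1\bigr\}.
\]
Along a subsequence the closures of $G_{V_n}$ converge in Hausdorff distance to a compact set $G$. By \ref{haus}, the set $\mathcal N=\{(z,\xi):(z,\xi,0)\in G\}$ is definable.

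We first show that every definable $C^1$ curve $(z,\xi):[0,1]\to\mathcal N$ satisfies
\begin{equation}\label{isotropic}
\xi(t)\cdot z'(t)=0 .
\end{equation}
Let $d_n\to0$ exceed the Hausdorff distance between $G_{V_n}$ and $G$. Choose $(z_n(t),\xi_n(t),\lambda_n(t))\in G_{V_n}$ within distance $d_n$ of $(z(t),\xi(t),0)$. By \ref{choice}, with $V_n$ and $d_n$ as parameters, we may take all these curves from one definable family. Then \eqref{variation} gives $\int|z_n'-z'|\le cd_n$, so $\xi_n\cdot z_n'\to\xi\cdot z'$ in $L^1$. By Lemma \ref{lem:curve},
\[
|\xi_n\cdot z_n'|\le K\lambda_n\le Kd_n
\]
outside a set of measure $c/K$. Thus $\xi_n\cdot z_n'\to0$ in measure, which proves \eqref{isotropic}.

Next we show that every definable $Y\subset\R^{m+1}$ has a finite partition into $C^1$ submanifolds $S$ such that
\begin{equation}\label{conormal}
z\in S,\ (z,\xi)\in\mathcal N\quad\Longrightarrow\quad\xi\perp T_zS .
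\end{equation}
This is the usual argument for isotropic sets, cf.\ \cite[Chapter VIII]{KS}. We use induction on $j=\dim Y$, the case $j=0$ being trivial. We may assume that $Y$ is a cell. Let $Y'$ be the definable set of points at which \eqref{conormal} fails for $S=Y$. If $\dim Y'=j$, then \ref{choice} and \ref{cells} give a relatively open subset of $Y$ on which a violating vector $\xi(z)$ is definable and $C^1$. A definable $C^1$ curve in this subset with $z'(0)\cdot\xi(z(0))\ne0$ contradicts \eqref{isotropic}. So the induction hypothesis applies to $Y\cap\overline{Y'}$, while the submanifold $Y\setminus\overline{Y'}$ satisfies \eqref{conormal}.

Take this partition for $Y=\R^{m+1}$, and let $x_n$, $z$, $S$ be as in the statement. If a unit vector $\xi$ is orthogonal to all the limit points, then $\lambda_{V_n}(x_n,\xi)\to0$ by compactness. Hence $(z,\xi)\in\mathcal N$ and $\xi\perp T_zS$. The lemma follows on taking orthogonal complements.
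\end{proof}

\subsection{A substitute for dissipativity}
With weight decay one would like to have $x\cdot\nabla V\gtrsim V$ at high levels. This can fail, but it becomes true if the field $x$ is replaced by a H\"older field.

\begin{lemma}\label{lem:virial}
Let $V$ be a tame potential with $V_\delta\ge\gamma|x|^2$, $\gamma>0$. Let $\kappa>k$ be an integer and put
\[
U_E(x)=E^{-1}V_{E^{-\kappa}}(\sqrt E\,x),\qquad E\ge1.
\]
There is a constant $c$ such that, for all large $E$, some $v:\{U_E\le2\}\to\R^m$ satisfies
\[
|v|\le c,\qquad[v]_\beta\le c,\qquad v\cdot\nabla U_E\ge U_E-\tfrac14 .
\]
\end{lemma}

\begin{proof}
On $\{U_E\le2\}$ we have $|x|\le\sqrt{2/\gamma}$. Put $K=2+\sqrt{2/\gamma}$. By Theorem \ref{thm:FS} it suffices to show, for large $E$, that any $2^m$ points $x_i\in\{U_E\le2\}$ admit vectors with
\begin{equation}\label{virialconfig}
|v_i|\le K,\qquad|v_i-v_j|\le K|x_i-x_j|^\beta,\qquad v_i\cdot\nabla U_E(x_i)\ge U_E(x_i)-\tfrac14 .
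\end{equation}
The set of $E$ for which this fails is definable. If it is unbounded, it contains a half-line, on which we choose violating points $x_i(E)$ definably. Put $u_i(E)=U_E(x_i(E))$ and $v_i=x_i/2+Ex_i'$. The chain rule and \eqref{growth} give
\[
Eu_i'=v_i\cdot\nabla U_E(x_i)-u_i+O(E^{k/2-\kappa-1}).
\]
Let $g$ run over the coordinates of the differences $x_i-x_j$. By \eqref{variation}, the function
\[
J(E)=\sum_i\bigl(|x_i'|+|u_i'|\bigr)+\sum_g\frac{|g'|}{|g|^\beta}
\]
is integrable on the half-line. Hence $EJ(E)\le1/8$ for arbitrarily large $E$. For such $E$ the $v_i$ satisfy \eqref{virialconfig}, a contradiction.
\end{proof}

\section{Driven gradient flows and SDEs}\label{sec:paths}

\subsection{Testing against a H\"older field}
The next lemma is Young's estimate \cite{Yo}, with the regularity of the path supplied by a bound on the quantity $\Psi$ in \eqref{energy}.

\begin{lemma}\label{lem:young}
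Let $\alpha,\beta\in(0,1)$ and $\alpha(1+\beta)>1$. Let $X$ be a gradient flow of $V\in C^1$ driven by $w$ on an interval $[s,t]$ of length $h$. Suppose that
\[
[w]_\alpha^2\le A,\qquad V(X_s)-V(X_t)\le Ah^{2\alpha-1},\qquad\Psi(s',t')\le A(t'-s')^{2\alpha-1}
\]
for all $s\le s'<t'\le t$. Then $|X_t-X_s|\le2\sqrt A\,h^\alpha$, and $|V(X_u)-V(X_s)|\le2Ah^{2\alpha-1}$ for $u\in[s,t]$. Moreover, every $\beta$-H\"older field $v$ on the range of $X$ satisfies
\begin{equation}\label{young}
\Bigl|\int_s^t(v\cdot\nabla V)(X_u)\,du+v(X_s)\cdot(X_t-X_s-w_t+w_s)\Bigr|\le c(\alpha,\beta)\,[v]_\beta\,(\sqrt A\,h^{\alpha})^{1+\beta}.
\end{equation}
\end{lemma}

\begin{proof}
The bound on $V(X_u)$ follows from the hypotheses on $\Psi(s,u)$, $\Psi(u,t)$ and $V(X_s)-V(X_t)$. Divide $[s,t]$ by points $t_i$ into $2^j$ intervals of length $h_j=2^{-j}h$, and write $\Delta_i$ for the increment over $[t_i,t_{i+1}]$. Telescoping gives
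\[
\sum_i|\Delta_iX|^2=2h_j\Bigl(\sum_i\Psi(t_i,t_{i+1})+V(X_s)-V(X_t)\Bigr)\le4A\,2^jh_j^{2\alpha}.
\]
For $j=0$ this is the bound on $|X_t-X_s|$. We also have $\sum_i|\Delta_iw|^2\le A2^jh_j^{2\alpha}$. Let $I_j=\sum_iv(X_{t_i})\cdot\Delta_i(X-w)$. By H\"older's inequality,
\[
|I_j-I_{j-1}|\le[v]_\beta\sum_{i\text{ even}}|\Delta_iX|^\beta|\Delta_{i+1}(X-w)|\le c\,[v]_\beta\,2^j(\sqrt A\,h_j^{\alpha})^{1+\beta}.
\]
This is summable in $j$. Since $X-w$ is $C^1$ with derivative $-\nabla V(X)$, the sums $I_j$ converge to $-\int_s^t(v\cdot\nabla V)(X_u)\,du$, and \eqref{young} follows.
\end{proof}

\subsection{Smoothing the noise}
Let $V$ be a tame potential. In this subsection $\theta_t$ denotes the solution of
\begin{equation}\label{sde}
d\theta_t=-\nabla V(\theta_t)\,dt+\Sigma\,dW_t,
\end{equation}
and $\tau_r$ is its exit time from the ball $B(0,r)$. Brownian motion just fails to be regular enough for Theorem \ref{thm:energy}. On $B(0,r)$ we can repair this at the cost of an arbitrarily small power of $r$.

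\begin{lemma}\label{lem:smooth}
Let $p\ge2$ and $\eps>0$. There are an integer $\kappa>k$, an exponent $\alpha\in(1/2,3/4)$ and a constant $c$ with the following property. Let $1\le T\le r$ and $|\theta_0|<r$, and put $\tau=\tau_r\wedge T$ and $\delta=r^{-\kappa}$. On $[0,\tau]$ there is a gradient flow $Y$ of $V_\delta$, driven by a random path $\omega$, such that
\[
Q:=T^{2\alpha-1}[\omega]_\alpha^2+\sup_{t\le\tau}\bigl(|Y_t-\theta_t|^2+|V_\delta(Y_t)-V(\theta_t)|\bigr)
\]
satisfies $\|Q\|_p\le cr^\eps$.
\end{lemma}

\begin{proof}
Let $w=\Sigma W$ and, for $0<h\le1$, let $w^h_t=h^{-1}\int_t^{t+h}w_s\,ds$. Then $Y=\theta-w+w^h$ is a gradient flow of $V_\delta$ driven by $\omega=w^h+\int_0^\cdot(b_1+b_2)$, where
\[
b_1=\nabla V_\delta(\theta)-\nabla V(\theta),\qquad b_2=\nabla V_\delta(Y)-\nabla V_\delta(\theta).
\]
We choose first $\kappa$, then $h$, and then $\alpha$.

\emph{Choice of $\kappa$.} On the cube $[-r,r]^m$ we have $|V_\delta-V|\le c\delta r^k$. Applying \eqref{variation} on every line parallel to a coordinate axis gives
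\begin{equation}\label{L1}
\int_{B(0,r)}|\nabla V_\delta-\nabla V|\le c\,\delta r^{k+m-1}.
\end{equation}
Continue $\theta$ after $\tau$ with zero drift, and call the result $\tilde\theta$. Its drift is bounded by $B=cr^k\ge1$. Let $g\ge0$ and $s=t\wedge B^{-2}$. Girsanov's theorem on $[t-s,t]$ and the Cauchy--Schwarz inequality give
\[
\E g(\tilde\theta_t)\le c\sup_x\bigl(\E g(x+\Sigma W_s)^2\bigr)^{1/2}\le cs^{-1/4}\|g\|_{L^{2m}(\R^m)}.
\]
Hence $\E\int_0^\tau g(\theta_t)\,dt\le cTB\|g\|_{L^{2m}(\R^m)}$. Take $g=|\nabla V_\delta-\nabla V|^{2p}1_{B(0,r)}$. By \eqref{L1} and \eqref{growth},
\[
\E\int_0^\tau|b_1|^{2p}\,dt\le c\,r^{c(k,m,p)}\delta^{1/(2m)}.
\]
Fix $\kappa>k$ so that the right-hand side is at most $cr^{-p}$.

\emph{Choice of $h$.} The variable $\rho=\sup_{t\le T}|w_t-w^h_t|$ is at most $h^{1/4}$ times the $\frac14$-H\"older seminorm of $w$ on $[0,2T]$. So $\|\rho\|_q\le c_q(Th)^{1/4}$ for all $q<\infty$. By \eqref{growth}, on $[0,\tau]$,
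\[
|b_2|\le c\delta^{-1}(r+\rho)^k\rho,\qquad|V_\delta(Y)-V(\theta)|\le c(r+\rho)^k\rho+c\delta r^k .
\]
Take $h=r^{-\kappa'}$, with $\kappa'$ so large that $\E\int_0^\tau|b_2|^{2p}dt\le cr^{-p}$ and the supremum in $Q$ has $L^p$ norm at most $c$. For every $\alpha\le3/4$, H\"older's inequality gives
\[
T^{2\alpha-1}\Bigl[\int_0^\cdot(b_1+b_2)\Bigr]_\alpha^2\le T\Bigl(\int_0^\tau|b_1+b_2|^{2p}dt\Bigr)^{1/p},
\]
and this too has $L^p$ norm at most $c$.

\emph{Choice of $\alpha$.} Write $\alpha=\frac12+\nu$, and let $M$ be the $(\frac12-\nu)$-H\"older seminorm of $w$ on $[0,2T]$. By scaling, $\|M^2\|_p\le cT^{2\nu}$. Treating increments longer and shorter than $h$ separately, we get $[w^h]_\alpha\le Mh^{-2\nu}$. Therefore
\[
\bigl\|T^{2\alpha-1}[w^h]_\alpha^2\bigr\|_p\le c\,r^{4\nu(1+\kappa')}.
\]
Since $\kappa'$ does not depend on $\nu$, we can choose $\nu<1/4$ with $4\nu(1+\kappa')\le\eps$.
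\end{proof}

\section{Estimates for a Neural ODE with anisotropic noise}\label{sec:ratchet}

In this section $m=2$ and $D=\frac12\Sigma\Sigma^\top=\operatorname{diag}(\lambda_1,\lambda_2)$, with $0<\lambda_1<\lambda_2$. We identify $\R^2$ with $\mathbb C$ and write $\theta=re^{i\varphi}$. A dot always denotes the real inner product.

\subsection{The model}
For $j=1,2,3$ put
\[
\phi_j(\theta)=\tfrac13\operatorname{Re}\bigl(e^{-2\pi ij/3}\theta^3\bigr),\qquad n_j=e^{2\pi ij/3-2i\varphi},\qquad a_j=n_j\cdot Dn_j .
\]
Then $\sum\phi_j=0$, $\nabla\phi_j=r^2n_j$, $\sum n_j=0$, and $n_j\cdot n_l=-1/2$ for $j\ne l$. On $\R^6=\mathbb C^3$ define
\[
f_\theta(x)=\bigl(i\phi_1(\theta)x_1,\ i\phi_2(\theta)x_2,\ i\phi_3(\theta)x_3\bigr).
\]
Each cubic form $\phi_j$ vanishes on three lines, so it is a product of three real linear forms. Thus $f_\theta(x)=K^{(1)}K^{(2)}K^{(3)}x$, with $6\times6$ matrices that are linear in $\theta$. For a small $\eta\in(0,1)$, take the training pair $x=\sqrt{\eta/2}\,(1,1,1)$, $y=-ix$. Since $x_j(1)=e^{i\phi_j}x_j$,
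\begin{equation}\label{ratchet}
\Risk(\theta)=3\eta+\eta u+\gamma|\theta|^2,\qquad u=\sin\phi_1+\sin\phi_2+\sin\phi_3 .
\end{equation}
Let $\Gen=\nabla\cdot D\nabla-\nabla\Risk\cdot\nabla$ be the generator of \eqref{sgd}.

\subsection{The mean drift}
For large $r$ the phases $\phi_j$ vary much faster than $\varphi$. We therefore freeze $\varphi$ and consider trigonometric polynomials on the torus
\[
\{\phi\in(\R/2\pi\mathbb Z)^3:\phi_1+\phi_2+\phi_3=0\},
\]
with average $\langle\cdot\rangle$. Define $\partial e^{i\nu\cdot\phi}=(\sum_j\nu_jn_j)\,ie^{i\nu\cdot\phi}$ for $\nu\in\mathbb Z^3$, where $\sum_j\nu_jn_j$ is read as a vector in $\R^2$. This vector vanishes only for the trivial character. Hence $\mathcal A=\partial\cdot D\partial$ is invertible on trigonometric polynomials with mean zero.

\begin{lemma}\label{lem:corrector}
There are $\R^2$-valued trigonometric polynomials $\chi_1,\chi_2,\chi_3$, with coefficients that are smooth and $2\pi$-periodic in $\varphi$ and independent of $\eta$ and $\gamma$, such that $\chi=\eta\chi_1+\eta^2\chi_2+\eta^3\chi_3$ satisfies
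\begin{equation}\label{cell}
-\eta\,\partial u+\mathcal A\chi-\eta(\partial u\cdot\partial)\chi=\eta^3F+O(\eta^4),\qquad
F=\frac{3(\lambda_2-\lambda_1)}{32\,a_1a_2a_3}\,e^{-6i\varphi}.
\end{equation}
\end{lemma}

\begin{proof}
The equation $\mathcal A\chi_1=\partial u$ is solved by $\chi_1=-\sum_ja_j^{-1}n_j\cos\phi_j$. The function
\[
(\partial u\cdot\partial)\chi_1=\sum_{j,k}a_j^{-1}(n_j\cdot n_k)\,n_j\sin\phi_j\cos\phi_k
\]
is odd in $\phi$, so it equals $\mathcal A\chi_2$ for some $\chi_2$. Put $F=-\langle(\partial u\cdot\partial)\chi_2\rangle$ and solve $\mathcal A\chi_3=(\partial u\cdot\partial)\chi_2+F$. The left-hand side of \eqref{cell} is then $\eta^3F-\eta^4(\partial u\cdot\partial)\chi_3$.

To compute $F$, use $\partial\cdot\partial u=-u$ and $\mathcal A\sin\phi_l=-a_l\sin\phi_l$. Integration by parts gives
\[
F=-\langle u\chi_2\rangle=\sum_la_l^{-1}\langle\sin\phi_l\,\mathcal A\chi_2\rangle
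=\sum_{j,k,l}\frac{(n_j\cdot n_k)\,n_j}{a_ja_l}\langle\sin\phi_j\cos\phi_k\sin\phi_l\rangle .
\]
The last average is $-1/4$ if $j,k,l$ are distinct, and $0$ otherwise. Since $\sum n_j=0$,
\[
F=\frac18\sum_{j\ne l}\frac{n_j}{a_ja_l}=-\frac{\sum_ja_jn_j}{8a_1a_2a_3}.
\]
Finally, $a_j=\frac12(\lambda_1+\lambda_2)+\frac14(\lambda_1-\lambda_2)(n_j^2+\bar n_j^2)$ and $n_j^3=e^{-6i\varphi}$. So $\sum_ja_jn_j=\frac34(\lambda_1-\lambda_2)e^{-6i\varphi}$.
\end{proof}

\subsection{A Lyapunov function}
The field $r^2F$ points outward along seven attracting rays, with speed of order $r^2$. The next lemma transfers this to the diffusion.

\begin{lemma}\label{lem:lyap}
There is $\eta=\eta(D)>0$ with the following property. For every $\gamma\ge0$ there are $r_0,c_1>0$ and a bounded smooth function $G$ on $\{r\ge r_0\}$ such that
\[
\Gen G\le-c_1,\qquad G\ge\frac1{4r},
\]
and $G\to0$ along the positive real axis.
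\end{lemma}

\begin{proof}
Choose a smooth non-decreasing $\psi$ on $[-1,1]$ with $\psi(1)=0$, with $\psi'(s)=1$ for $s^2\le15/16$, and with $\psi'(s)=0$ for $s^2\ge31/32$. Put
\[
s=\cos7\varphi,\qquad g=\frac sr-\psi(s),\qquad M=1+r\psi'(s).
\]
In polar coordinates $e^{-6i\varphi}=\cos(7\varphi)e_r-\sin(7\varphi)e_\varphi$, and
\[
r^2\nabla g=-s\,e_r+7\sin(7\varphi)(r\psi'(s)-1)\,e_\varphi .
\]
For $r\ge3$ it follows that
\begin{equation}\label{transversal}
r^2|\nabla g|\le8M,\qquad -r^2e^{-6i\varphi}\cdot\nabla g=s^2+7(1-s^2)(r\psi'(s)-1)\ge M/5 .
\end{equation}
Indeed, if $s^2\le15/16$, the middle expression is at least $\frac7{16}(r-1)$. Otherwise it is at least $\frac12+\frac7{32}r\psi'(s)$.

Let $G=g+r^{-2}\nabla g\cdot\chi$, where $\chi$ is evaluated at $\varphi(\theta)$ and $\phi(\theta)$. We have $|\nabla^jg|\le cr^{-j}$ for $j\le3$. So $G-g$ is a finite sum of terms $b(\theta)e^{i\nu\cdot\phi(\theta)}$ with $|b|\le cr^{-2}|\nabla g|$ and $|\nabla b|+|\nabla^2b|\le cr^{-4}$. Since $\nabla\Risk=\eta r^2\partial u+2\gamma\theta$, each such term satisfies
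\[
\Gen(be^{i\nu\cdot\phi})=br^4(\mathcal A-\eta\,\partial u\cdot\partial)e^{i\nu\cdot\phi}+O_\gamma\bigl(r^3|b|+r^2|\nabla b|+|\nabla^2b|\bigr).
\]
Also $\Gen g=-\eta r^2\partial u\cdot\nabla g+O_\gamma(r|\nabla g|+r^{-2})$. Adding these and using \eqref{cell}, we get
\[
\Gen G=\eta^3r^2F\cdot\nabla g+O(\eta^4r^2|\nabla g|)+O_\gamma(r|\nabla g|+r^{-2}).
\]
By \eqref{transversal}, $\Gen G\le M(-c^{-1}\eta^3+c\eta^4+c_\gamma/r)$, where $c$ depends only on $D$. Choosing first $\eta$ small and then $r_0$ large gives $\Gen G\le-c_1$.

Finally, $G=g+O(r^{-3})$. We have $g=1/r$ for $\varphi=0$, $g\ge1/(2r)$ for $s\ge1/2$, and $g\ge2/5-1/r$ for $s\le1/2$. The remaining claims follow after increasing $r_0$.
\end{proof}

\section{Proof of the main results: Theorems \ref{thm:exist}--\ref{thm:energy}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:energy}}
Fix a rational $\beta<1$ with $\alpha(1+\beta)>1$. We argue by contradiction.

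\emph{Step 1: rescaling.} For each driven gradient flow, the number
\[
H=\sup_{s<t}\frac{\Psi(s,t)}{(t-s)^{2\alpha-1}}
\]
is finite, because $X$ is $\alpha$-H\"older and $V$ is $C^1$. If the theorem fails, then for each $n$ there is a flow with $H>n[w]_\alpha^2$. Choose an interval $[s_0,s_0+h]$ with $\Psi(s_0,s_0+h)\ge\frac12Hh^{2\alpha-1}$, and let
\[
E=\max\{Hh^{2\alpha-1},\ V(X_{s_0})-V(X_{s_0+h})\},\qquad\varrho=\sqrt{Eh}.
\]
For $t\in[0,1]$ define
\[
X_n(t)=\frac{X_{s_0+ht}-X_{s_0}}\varrho,\qquad w_n(t)=\frac{w_{s_0+ht}}\varrho,\qquad V_n(x)=\frac{V(X_{s_0}+\varrho x)-V(X_{s_0})}E .
\]
The $V_n$ lie in one definable family of functions vanishing at $0$, and $X_n$ is a gradient flow of $V_n$ driven by $w_n$. With $e_n=V_n(X_n)$ we have
\begin{equation}\label{normal}
[w_n]_\alpha^2\le1/n,\qquad\Psi_n(s,t)\le(t-s)^{2\alpha-1},\qquad e_n(0)=0,\qquad e_n(1)\ge-1 .
\end{equation}
Moreover, either $\Psi_n(0,1)\ge1/2$, or $e_n(1)=-1$ and $\Psi_n(0,1)>0$. In both cases
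\begin{equation}\label{defect}
e_n(1)+|X_n(1)|^2\ge1/2 .
\end{equation}
From \eqref{normal} we get $-2\le e_n\le1$ and $|X_n(t)-X_n(s)|^2\le8(t-s)$. In particular $X_n$ stays in $\Omega_{V_n}$. Pass to a subsequence for which $X_n$ converges uniformly to a path $X_\infty$ and the conclusion of Lemma \ref{lem:strata} holds.

\emph{Step 2: record times.} Put $q=X_\infty(1)$ and
\[
\Phi_n(t)=e_n(t)+2q\cdot X_n(t)-|q|^2t .
\]
Along an undriven gradient flow this function would be non-increasing. Here $\Phi_n(0)=0$, while $\Phi_n(1)\ge1/4$ for large $n$, by \eqref{defect}. For $\ell\in[0,1/4]$ let $t_n(\ell)$ be the first time at which $\Phi_n=\ell$. These functions are increasing, so by Helly's selection theorem we may assume that $t_n(\ell)\to t_\infty(\ell)$ for every $\ell$. Write $x_n(\ell)=X_n(t_n(\ell))$ and $x(\ell)=X_\infty(t_\infty(\ell))$. Then
\begin{equation}\label{zl}
\bigl(x_n(\ell),V_n(x_n(\ell))\bigr)\to z(\ell):=\bigl(x(\ell),\ \ell-2q\cdot x(\ell)+|q|^2t_\infty(\ell)\bigr).
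\end{equation}

Fix $\ell<\ell'$. Let $h_n=t_n(\ell')-t_n(\ell)$, and let $\Delta$ denote increments over $[t_n(\ell),t_n(\ell')]$. By \eqref{normal},
\[
2q\cdot\Delta X_n\le\frac{|\Delta X_n|^2}{4h_n}+4|q|^2h_n\le\tfrac12\bigl(h_n^{2\alpha-1}-\Delta e_n\bigr)+4|q|^2h_n .
\]
With $A=1+6|q|^2$ it follows that
\[
0<\ell'-\ell=\Delta\Phi_n\le\tfrac12\bigl(\Delta e_n+Ah_n^{2\alpha-1}\bigr)\le Ah_n^{2\alpha-1}.
\]
This has two consequences. First, $t_\infty$ is strictly increasing. Second, $-\Delta e_n\le Ah_n^{2\alpha-1}$, so Lemma \ref{lem:young} applies on this interval. Given $(v_n,a_n)\in\T_{V_n}(x_n(\ell))$, we use it with the field from Lemma \ref{lem:field} and obtain
\[
|v_n\cdot(\Delta X_n-\Delta w_n)+a_nh_n|\le c\bigl(h_n^{\alpha(1+\beta)}+h_n^{1+\beta(2\alpha-1)}\bigr).
\]
Both exponents exceed $1$. Let $h=t_\infty(\ell')-t_\infty(\ell)$. For some $\nu>0$, every limit point $(v,a)$ of such a sequence therefore satisfies
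\begin{equation}\label{tested}
|v\cdot(x(\ell')-x(\ell))+ah|\le c\,h^{1+\nu}\qquad\text{for all }\ell'>\ell .
\end{equation}

\emph{Step 3: the contradiction.} The monotone function $t_\infty$ has a finite derivative at uncountably many points. The partition in Lemma \ref{lem:strata} is finite, so for an uncountable set $I$ of these points, $z(\ell)$ lies in one and the same submanifold $S$. An uncountable set of reals contains a point that it approaches from the right. Fix such an $\ell\in I$, and $\ell_i\in I$ with $\ell_i\downarrow\ell$. Put
\[
z=z(\ell),\qquad(\xi_i,b_i)=z(\ell_i)-z,\qquad h_i=t_\infty(\ell_i)-t_\infty(\ell).
\]
Then $(\xi_i,b_i)\to0$, and differentiability gives
\begin{equation}\label{speed}
0<h_i\le c\,(\ell_i-\ell).
\end{equation}
By \eqref{tested}, Lemma \ref{lem:strata} and linearity,
\begin{equation}\label{tangent}
v\cdot\xi_i+ah_i=o(h_i)\qquad\text{for every }(v,a)\in T_zS .
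\end{equation}
In particular $(0,1)\notin T_zS$. Hence $T_zS=\{(v,g\cdot v):v\in L\}$ for a subspace $L\subset\R^m$ and a vector $g\in L$. Now \eqref{tangent} says that the orthogonal projection of $\xi_i$ onto $L$ is $-gh_i+o(h_i)$.

On the other hand, $(\xi_i,b_i)$ is a chord of the $C^1$ submanifold $S$ issuing from $z$. So $(\xi_i,b_i)=(v_i,g\cdot v_i)+o(|v_i|)$ with $v_i\in L$. Comparing the two statements gives $v_i=-gh_i+o(h_i)$, and thus
\[
\xi_i=-gh_i+o(h_i),\qquad b_i=-|g|^2h_i+o(h_i).
\]
By \eqref{zl},
\[
\ell_i-\ell=b_i+2q\cdot\xi_i-|q|^2h_i=-|g+q|^2h_i+o(h_i).
\]
This contradicts \eqref{speed} and proves \eqref{energy}. The last assertion holds because the polynomials of bounded degree form a semialgebraic family. \qed

\subsection{Proof of Theorem \ref{thm:exist}}
By Lemma \ref{lem:tame} it suffices to treat \eqref{sde} for a tame potential. We may assume that $p\ge1$ and $\eps<1/2$. Let
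\[
Z_r=\sup_{t\le\tau_r\wedge T}\Bigl(V(\theta_t)+\frac{|\theta_t-\theta_0|^2}{4T}\Bigr)-V(\theta_0),\qquad r\ge r_0:=32T(1+|\theta_0|+V(\theta_0)).
\]
Apply Lemma \ref{lem:smooth} with exponent $2p$. Theorem \ref{thm:energy}, for the family $(V_\delta)_{\delta>0}$, gives
\[
V_\delta(Y_t)+\frac{|Y_t-Y_0|^2}{2T}\le V_\delta(Y_0)+cQ,\qquad t\le\tau_r\wedge T.
\]
Since $|\theta_t-\theta_0|^2\le2|Y_t-Y_0|^2+8Q$, we obtain
\begin{equation}\label{ZQ}
0\le Z_r\le cQ,\qquad\|Z_r\|_{2p}\le cr^\eps .
\end{equation}
If $\tau_r\le T$, then $Z_r\ge r^2/(16T)-V(\theta_0)\ge r$. Therefore $\P(\tau_r\le T)\le(cr^{\eps-1})^{2p}\to0$, and the solution is global.

With $r_j=2^jr_0$, the Cauchy--Schwarz inequality now gives
\[
\Bigl\|\lim_{r\to\infty}Z_r\Bigr\|_p\le\|Z_{r_0}\|_p+\sum_{j\ge0}\|Z_{r_{j+1}}\|_{2p}\,\P(\tau_{r_j}\le T)^{1/(2p)}\le cr_0^\eps+c\sum_{j\ge0}r_j^{2\eps-1}\le cr_0^\eps .
\]
As $r_0\le c(T+|\theta_0|)^{k+1}$ and $\eps$ is arbitrary, this proves \eqref{moment}. \qed

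\begin{remark}
For polynomials and smooth activations, $b_1=0$ in Lemma \ref{lem:smooth}. For fixed $T$ its proof then gives $Q\le Cr^\eps$, where $C$ is finite and depends on the Brownian path but not on $r$ or $\theta_0$. In this case $\Sigma$ may be singular, and almost surely the solutions exist globally for all initial values at once. That is, the equation is strongly complete in the sense of \cite{SS,CES}.
\end{remark}

\subsection{Proof of Theorem \ref{thm:ergodic}}
Write $V=\Risk^{(N)}$, let $\theta_t$ solve \eqref{sde}, and let $P_t$ be its transition kernel. We claim that for some $a\in(0,1)$
\begin{equation}\label{drift}
P_1V\le(1-a)V+c .
\end{equation}
By \eqref{moment} it suffices to prove this when $E=V(\theta_0)$ is large. Note that $|\theta_0|\le\sqrt{E/\gamma}$.

Apply Lemma \ref{lem:smooth} with $p=2$, $\eps=1/4$, $T=1$ and $r=E$, and choose a rational $\beta<1$ with $\alpha(1+\beta)>1$. The event $\mathcal G=\{Q\le\sqrt E\}$ has probability at least $1-cE^{-1/2}$. On $\mathcal G$, \eqref{ZQ} gives $\gamma|\theta_t|^2\le2E$ for $t\le\tau$, so $\tau=1$.

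The path $X=Y/\sqrt E$ is a gradient flow of the function $U_E$ from Lemma \ref{lem:virial}, driven by $w=\omega/\sqrt E$. Put $e(t)=U_E(X_t)$. On $\mathcal G$,
\[
[w]_\alpha^2\le E^{-1/2},\qquad|e(0)-1|\le E^{-1/2},\qquad|e(1)-V(\theta_1)/E|\le E^{-1/2}.
\]
Let $c_0\ge1$ be the constant of Theorem \ref{thm:energy} for the family $(U_E)$. The hypotheses of Lemma \ref{lem:young} hold on $[0,1]$ with
\[
A=\max\{e(0)-e(1),\ c_0E^{-1/2}\}.
\]
If $A\le1/8$, then $1/2\le e\le2$ on $[0,1]$, and \eqref{young} for the field of Lemma \ref{lem:virial} yields
\[
\tfrac14\le\int_0^1(v\cdot\nabla U_E)(X_t)\,dt\le c\sqrt A .
\]
So in all cases $A\ge2a$, for a constant $a\in(0,1/16]$. For large $E$ this means that $V(\theta_1)\le(1-2a)E+2\sqrt E$ on $\mathcal G$. By \eqref{moment} we have $\|V(\theta_1)\|_2\le cE$, so the complement of $\mathcal G$ contributes $o(E)$ to $\E V(\theta_1)$. This proves \eqref{drift}.

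The sublevel sets of $V$ are compact. On each of them the measures $P_1(\theta,\cdot)$ dominate a common non-zero measure, by the interior lower bound for the heat kernel of a uniformly elliptic operator with bounded drift on a larger ball \cite{Ar}. This minorization and \eqref{drift} are the hypotheses of Harris' theorem \cite{HM}. It gives a unique invariant probability measure $\pi$ for $P_1$, and
\[
\|P_n(\theta_0,\cdot)-\pi\|_{TV}\le c(1+V(\theta_0))e^{-n/c}.
\]
Each $\pi P_t$ is invariant for $P_1$, and so equals $\pi$. Since $P_t$ contracts total variation, the estimate extends to all $t\ge0$. \qed

\subsection{Proof of Theorem \ref{thm:limit}}
For a smooth activation, differentiating \eqref{resnet} in $\theta$ gives the Euler scheme for the $C^1$ system solved by $(x(t),\nabla_\theta x(t))$. Hence $\nabla\Risk^{(N)}\to\nabla\Risk$ locally uniformly, as in \cite[Section 3]{AN}. The noise cancels in $\theta^{(N)}-\theta$, and $\nabla\Risk$ is locally Lipschitz. So Gr\"onwall's lemma gives, almost surely,
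\begin{equation}\label{localconv}
\theta^{(N)}\to\theta\quad\text{locally uniformly on }[0,\zeta).
\end{equation}
Both statements about $\theta^{(N)}$ follow from \eqref{localconv} and the statements about $\zeta$, which we now prove.

(i) We recall the classical argument, cf.\ \cite{Gr}. Let $\Sigma\Sigma^\top=2\lambda I$ and $d\nu=e^{-\Risk/\lambda}d\theta$. The bounded function $h(\theta_0)=\E e^{-\zeta}$ solves $\lambda\Delta h-\nabla\Risk\cdot\nabla h=h$. Testing with $h\psi^2$, for a compactly supported Lipschitz function $\psi$, gives
\[
\int h^2\psi^2\,d\nu\le\lambda\int h^2|\nabla\psi|^2\,d\nu .
\]
Take $\psi=(e^{-b|\theta|}-1/n)_+$ with $b=(2\lambda)^{-1/2}$, and let $n\to\infty$. The integral $\int h^2e^{-2b|\theta|}d\nu$ is finite because $\Risk\ge0$, and it is at most half of itself. So $h=0$ and $\zeta=\infty$ almost surely.

(ii) Choose orthonormal coordinates in which $\frac12\Sigma\Sigma^\top$ is diagonal, with first two entries $\lambda_1<\lambda_2$. Use the model of Section \ref{sec:ratchet} in the first two coordinates, with $\eta$ from Lemma \ref{lem:lyap}. Its unpenalized risk is bounded, by \eqref{ratchet}. The first two coordinates form a diffusion with generator $\Gen$, and the others solve linear equations. So we may assume that $m=2$.

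Let $\varsigma$ be the hitting time of $\{|\theta|\le r_0\}$. For $|\theta_0|>r_0$, apply It\^o's formula to $G(\theta_t)$, stopped at $\varsigma$ and on leaving a large ball. Letting the ball grow, we get
\begin{equation}\label{exit}
\E[\varsigma\wedge\zeta]\le G(\theta_0)/c_1,\qquad\P(\varsigma<\zeta)\le4r_0G(\theta_0).
\end{equation}
Since $G$ is bounded, there is $T_0$ such that, from every starting point, $\P(\varsigma\wedge\zeta\le T_0)\ge1/2$. Since $G\to0$ along the positive real axis, \eqref{exit} also gives an open disc $B_*$ from which $\P(\zeta\le1)\ge1/2$. From $\{|\theta|\le r_0\}$ the process lies in $B_*$ at time $1$ with probability at least some $c_2>0$, because the noise is non-degenerate.

By the strong Markov property, $\P(\zeta\le T_0+2)\ge c_2/4$ for every starting point. Iterating gives $\P(\zeta>n(T_0+2))\le(1-c_2/4)^n$, so $\E\zeta$ is bounded uniformly in $\theta_0$. \qed

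\section{Concluding remarks}\label{sec:conclusion}

At finite depth, the penalization in \cite{AN} is not needed for existence. For the Neural ODE with a general noise matrix it cannot be dropped, and weight decay cannot replace it. The difference is not one of growth: the derivatives of the risk \eqref{ratchet} grow polynomially, and it satisfies every condition on a tame potential except definability. A finite network has a bounded number of oscillations along each line in weight space. Its deep limit can have infinitely many, and anisotropic noise turns them into a drift.

The block in Theorem \ref{thm:limit}(ii) has three layers and structured weights. We do not know whether explosion can occur for a dense two-layer block with all weights trained. We also do not know whether $T^\eps$ in \eqref{moment} can be replaced by a power of $\log T$, and our compactness argument gives no explicit dependence of the constants on $N$. Finally, all the results concern the diffusion model of SGD with constant covariance and finitely many data.

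\end{document}
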